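\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,alltt,mdframed,booktabs}
\newcommand\co[1]{\texttt{#1}}
\newcommand\IF{\ensuremath{\leftarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{example}{\par\medskip\noindent\textbf{\textit{Example.}}}{\hfill$\blacksquare$\medskip}
\newenvironment{code}{\begin{alltt}\small}{\end{alltt}}

\title{Limits of Precise Complexity Guarantees:\\
A Gap, the Possible Exponents, and Decidability\\
for Demand-Driven Evaluation of Stratified Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tekle and Liu answer queries over Datalog rules with stratified negation by transforming the rules to follow demand and evaluating the result bottom-up. Their method spends constant time per given fact and per rule firing, and comes with formulas that bound the number of firings. We ask how far these guarantees can be sharpened into tight worst-case bounds in the size of the input.

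For safe rules without built-in predicates and a non-floundering query, this paper shows that (1) the worst-case time of the method is either linear or at least quadratic in the number of given facts; (2) which case holds is decidable, and is 2EXPTIME-complete when the transformed rules are part of the input; (3) for every $v\ge3$, no algorithm distinguishes time $\Theta(n^2)$ from time $\Theta(n^v)$ for rules with at most $v$ variables each; and (4) the exponents that occur are exactly $1$ and those reals $\ge2$ that are upper limits of computable sequences of rationals. When time is measured in the number of constants, exponents strictly between $2$ and $3$ require demand and negation together.
\end{abstract}

\section{Introduction}

Datalog is attractive as a language for specifying algorithms because the cost of evaluation can be calculated from the rules~\cite{McA,LS}. Tekle and Liu carried such calculations over to evaluation driven by a query~\cite{TL10}, and then to rules with stratified negation~\cite{TL19}. Their method combines an extended demand transformation with an extended bottom-up evaluation. We call it \emph{the method} throughout.

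The time of the method is the number of given facts plus the number of rule firings. In~\cite{TL19}, firings are bounded by sizes and degrees of predicates, including inferred predicates whose sizes are unknown before evaluation. Bounds in the input alone, such as linear or cubic time, are then obtained by inspecting each example. The natural improvement would be an analysis that computes the tight worst-case bound from the rules. For rules without negation, recent work computes bounds on the sizes of inferred predicates from edge cover widths~\cite{Fat}.

Negation makes the question harder. Adding facts can remove demand, so enlarging an expensive input may make it cheap. The transformed rules are also in general not stratified, so decision procedures for classes of stratified rules do not apply to them directly.

This paper determines how far the improvement can go, for safe rules without built-in predicates and non-floundering queries. Below quadratic time it can be carried out completely. The method is either linear or at least quadratic in the number of given facts (Theorem~\ref{gap}), and the two cases can be told apart (Theorem~\ref{decide}). The gap extends a theorem of Leinders and Van den Bussche on relational algebra~\cite{LV} to recursion and demand.

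From quadratic time upward, both properties fail. There are rules on which the method takes time $\Theta(n^2\log n)$ or $\Theta(n^{5/2})$ (Theorem~\ref{rates}). For each $v\ge3$, every sound and terminating analysis reports nothing better than the trivial bound $O(n^v)$ on some rules with at most $v$ variables each that run in quadratic time (Corollary~\ref{analysis}). We also find all exponents that occur (Theorem~\ref{spectrum}). In the number of constants they are as follows, where $L$ is the set of upper limits of computable sequences of rationals.

\begin{center}
\begin{tabular}{ll}
\toprule
Demand without negation & $\{1,2,3,\dots\}$\\
Stratified negation without demand & $\{1,2\}\cup(L\cap[3,\infty))$\\
Stratified negation with demand & $\{1\}\cup(L\cap[2,\infty))$\\
\bottomrule
\end{tabular}
\end{center}

\section{Datalog with negation and demand}\label{prelim}

A rule has the form $c\IF h_1,\dots,h_l$, where the conclusion $c$ is an atom and each hypothesis $h_i$ is an atom, possibly preceded by \co{not}. Arguments are variables or constants, and there are no built-in predicates. Predicates of conclusions are \emph{intensional}, and the others are \emph{extensional}. To exclude a trivial case, we assume that some extensional predicate has an argument.

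All given rules are \emph{safe}: each variable occurs in a positive hypothesis. They are also \emph{stratified}: extensional predicates have stratum $0$, intensional ones have positive strata, and the stratum of a hypothesis is at most that of the conclusion, and strictly less if the hypothesis is negated.

We write $P$ for the rules and $K$ for the constants in the rules and the query. A \emph{database} $D$ is a finite set of extensional facts. Ground instances use the constants of $D$ and $K$. The facts obtained by evaluating $P$ on $D$ one stratum at a time form the model $M(D)$, or just $M$.

\paragraph{Extended demand transformation.}
A \emph{demand pattern} $s$ marks each argument of a predicate as bound or free. Patterns are propagated from the query, whose predicate is intensional, through the hypotheses of rules from left to right. We require the query to be \emph{non-floundering}: this propagation binds all arguments of each negated hypothesis it reaches. A \emph{program} is a set of rules with such a query.

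Let $h'$ be $h$ if $h$ is positive, and $\co{n.r}(\bar t)$ if $h$ is $\co{not r}(\bar t)$. The transformation of~\cite{TL19} produces a \emph{seed} fact that records the demand of the query, and the following rules.

\begin{mdframed}
\begin{itemize}
\item[(A)] $c\IF d,h_1',\dots,h_l'$, for each rule of $P$ and each demand pattern $s$ of the predicate \co{p} of $c$. Here $d$ is the atom \co{d\_p\_s} applied to the bound arguments of $c$.
\item[(B)] $d_i\IF d,h_1',\dots,h_{i-1}'$, for each rule (A) and each $h_i'$ that is not extensional. Here $d_i$ is the demand atom for $h_i'$ on its bound arguments.
\item[(C)] $\co{n.r}(\bar x)\IF\co{d\_n.r}(\bar x),\co{not r}(\bar x)$, for each \co{n.r} used above. If \co{r} is intensional, also $\co{d\_r\_s}(\bar x)\IF\co{d\_n.r}(\bar x)$, where $s$ binds every argument.
\end{itemize}
\end{mdframed}

Rules (A) and (B) are then \emph{decomposed}. Hypotheses with singleton or repeated variables are replaced by projections, and the two leftmost hypotheses are repeatedly replaced by one atom until at most two remain. Each new atom has a fresh predicate, defined by a rule from the hypotheses it replaces. Its arguments are those of their variables that occur elsewhere in the rule.

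We call the resulting rules, together with (C), the \emph{pieces}. A ground instance of a transformed rule induces an instance of each of its pieces. Conversely, instances of these pieces that agree on the fresh atoms combine into an instance of the rule.

\paragraph{Facts and firings.}
For a set $J$ of ground atoms, let $X(J)$ be the least set that contains $D$ and the seed and is closed under the pieces, where $\co{not r}(\bar a)$ is taken to hold iff $\co{r}(\bar a)\notin J$. A \emph{firing} in $X(J)$ is a ground instance of a piece whose hypotheses hold in this sense.

By~\cite[Lemma 2]{TL19}, once the method has inferred $\co{d\_n.r}(\bar a)$, it infers $\co{n.r}(\bar a)$ iff $\co{r}(\bar a)\notin M$. The method therefore ends with exactly the facts $X(M)$. We call the firings in $X(M(D))$ the \emph{firings on $D$}. By induction on derivations, every fact in $X(M)$ with a predicate of $P$ is in $M$.

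\paragraph{Time.}
Following~\cite{TL19}, the time on $D$ is $|D|$ plus the number of firings on $D$. Let $T_N(n)$ be its maximum over databases with at most $n$ facts, and $T_k(n)$ its maximum over databases with at most $n$ constants outside $K$. The program is fixed in all asymptotic statements. The \emph{exponent} of a function $T$ is $\limsup_n\log T(n)/\log n$.

We use the following \emph{prefix bound}. Up to a constant factor, the time is at most $1+|D|$ plus the number of true ground instances of prefixes of bodies of transformed rules. Indeed, a firing of a two-hypothesis piece extends to such an instance, and a one-hypothesis piece fires at most once per fact.

For comparison, $B_k(n)$ denotes the analogue of $T_k(n)$ without demand. Here $P$ itself is decomposed, in a way that keeps the rules safe, and the firings are the rule instances whose hypotheses hold in the stratified model.

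\begin{example}
We borrow the running example of~\cite{TL19}.
\begin{code}
p(x,y) \IF e(x,y).
p(x,z) \IF e(x,y), p(y,z).
p2(x,y) \IF not p(x,y), e2(x,y).
p2(x,z) \IF not p(x,z), e2(x,y), p2(y,z).
\end{code}
For the query \co{p(1,y)?}, rule (A) for the second rule has two pieces:
\begin{code}
i(x,y) \IF d_p_bf(x), e(x,y).
p(x,z) \IF i(x,y), p(y,z).
\end{code}
We will see that this query takes at least quadratic time, while \co{p2(1,2)?} takes linear time.
\end{example}

\section{Challenge of negation for worst-case analysis}

We will need to replace $M$ by a model computed from only some of the rule instances. With negation, dropping instances can make atoms wrongly false or wrongly true, and either error changes the demand. This section gives a condition under which the errors never reach a demanded atom.

For a set $G$ of ground instances of rules of $P$, let $M_G$ be the model obtained from $D$, stratum by stratum, using only instances in $G$. A ground atom is \emph{demanded} in $X(J)$ if it is extensional, or if $X(J)$ has a demand fact for its predicate that agrees with it on the bound arguments.

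The first lemma is the usual completeness argument for magic sets~\cite{BR}, applied to $M_G$.

\begin{lemma}\label{pass}
Let $J=M_G$. Every atom of $J$ that is demanded in $X(J)$ is in $X(J)$. Moreover, let $c\IF h_1,\dots,h_l$ be any ground instance of a rule of $P$ with $c$ demanded. If $h_1,\dots,h_j$ hold in $J$, then $h_1',\dots,h_j'\in X(J)$, and the atom of $h_{j+1}$, if there is one, is demanded.
\end{lemma}
\begin{proof}
If $c$ is demanded and $h_1',\dots,h_{i-1}'\in X(J)$, then (B) and (C) make the atom of $h_i$ demanded. If $h_i$ is negated and holds in $J$, then (C) puts $h_i'$ in $X(J)$. So the second statement follows from the first by a left-to-right pass.

The first statement is clear for extensional atoms. For other atoms, use induction on the order in which $J$ is derived, and make the same pass over the instance that derives the atom. Each positive hypothesis is demanded when it is reached and was derived earlier, so it is in $X(J)$. Rule (A) then gives the conclusion.
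\end{proof}

Call an instance of a rule of $P$ \emph{used} in $X(J)$ if its conclusion is demanded and all its hypotheses hold in $J$. For $J=M_G$, Lemma~\ref{pass} shows that the instances of pieces it induces, through rule (A) for the demanding pattern, are firings in $X(J)$.

\begin{lemma}\label{agree}
Let $J=M_G$ and $J'=M_{G'}$. Suppose every instance used in $X(J)$ is in $G\cap G'$. Then $J$ and $J'$ agree on the atoms demanded in $X(J)$, and $X(J)$ and $X(J')$ have the same facts and firings.
\end{lemma}
\begin{proof}
We prove agreement by induction on strata. Within a stratum, each direction is by induction on derivations. Let $c$ be intensional and demanded in $X(J)$.

(Case 1) An instance $R$ derives $c$ in $J$. Then $R$ is used, so $R\in G'$. Its hypotheses have demanded atoms by Lemma~\ref{pass}, so they hold in $J'$ by induction. Hence $c\in J'$.

(Case 2) An instance $R$ derives $c$ in $J'$. If its first $j$ hypotheses hold in $J$, then the atom of the next is demanded by Lemma~\ref{pass}. That hypothesis is in a lower stratum, or is positive and derived earlier in $J'$, so it too holds in $J$. Thus $R$ is used, $R\in G$, and $c\in J$.

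Rule (C) tests only demanded atoms. So $X(J)$ is closed under the pieces with negation read in $J'$, which gives $X(J')\subseteq X(J)$. Then $J$ and $J'$ also agree on the atoms demanded in $X(J')$, which gives the reverse inclusion. The firings coincide for the same reason.
\end{proof}

\section{Precise guarantees below quadratic time}

\subsection{A gap between linear and quadratic time}

An atom, tuple, or rule instance is \emph{covered} if its constants outside $K$, if any, occur together in one fact of $D$. For a firing with two positive hypotheses, let $S$ consist of $K$ and the values of the variables common to the two. The firing is \emph{crossing} if each hypothesis contains a constant outside $S$.

\begin{lemma}\label{cover}
A firing that is not crossing, and whose positive hypotheses are covered, is covered. Hence, if $X(J)$ has no crossing firing, all its firings are covered.
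\end{lemma}
\begin{proof}
If there is one positive hypothesis, it contains all variables. If there are two, one of them has all its constants in $S$, so the other contains every constant of the firing outside $K$. The second statement follows by induction, since the given facts and the seed are covered.
\end{proof}

As in~\cite{LV}, we obtain large joins by copying constants. Given $S\supseteq K$ and $n\ge2$, let $\gamma_i$ fix $S$ and send every other constant $a$ to a new constant $a^i$. Put $D_n=\gamma_1(D)\cup\dots\cup\gamma_n(D)$. An atom or firing is \emph{mixed} if it contains constants with two different superscripts.

\begin{lemma}\label{copy}
If no firing on $D_n$ is mixed, then $X(M(D_n))$ contains $\gamma_i(X(M(D)))$ for every $i$. If in addition the query is ground, it has the same answer on $D$ and $D_n$.
\end{lemma}
\begin{proof}
Let $G'$ be the set of instances over $D_n$ in which no single atom is mixed, and let $J'=M_{G'}$. Let $\pi$ erase superscripts. An unmixed atom $A$ is in $J'$ iff $\pi(A)\in M(D)$. This follows by induction on strata and derivations: $\pi$ carries a derivation of $A$ to one of $\pi(A)$, and a map $\gamma_i$ with $\gamma_i\pi(A)=A$ carries a derivation back.

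Thus $\gamma_i$ preserves the tests in (C), and $\gamma_i(X(M(D)))\subseteq X(J')$. Each atom of an instance used in $X(M(D_n))$ occurs in a firing, possibly with the prefix \co{n.}, so the instance is in $G'$. Lemma~\ref{agree} gives $X(J')=X(M(D_n))$. It also gives the last statement, because the query is demanded.
\end{proof}

\begin{theorem}[Linear or at least quadratic]\label{gap}
If a program has no crossing firing on any database, then $T_N(n)=\Theta(n)$ and $T_k(n)=\Theta(n^a)$, where $a$ is the largest arity of an extensional predicate. Otherwise, $T_N(n)$ and $T_k(n)$ are both $\Omega(n^2)$.
\end{theorem}
\begin{proof}
There are $O(1+|D|)$ covered instances of pieces, so the first statement follows from Lemma~\ref{cover}.

Now take a crossing firing on $D$, with hypotheses $A_1,A_2$ and set $S$, and form $D_n$. Suppose no firing on $D_n$ is mixed. By Lemma~\ref{copy}, both $\gamma_1(A_1)$ and $\gamma_2(A_2)$ are in $X(M(D_n))$. They agree on the common variables, so they form a firing. That firing is mixed, a contradiction.

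So some firing on $D_n$ is mixed. Every permutation of the superscripts preserves $D_n$ and fixes $K$, and therefore maps firings to firings. The mixed firing has at least $n(n-1)$ images, while $D_n$ has $O(n)$ facts and constants. Since $T_N$ and $T_k$ are nondecreasing, both are $\Omega(n^2)$.
\end{proof}

\begin{example}
For \co{p(1,y)?} on the facts \co{e(1,2)}, \co{e(2,3)}, \co{e(3,4)}, the method joins \co{i(2,3)} with \co{p(3,4)}. Here $S=\{1,3\}$, so this firing is crossing. Three facts thus certify a quadratic lower bound.
\end{example}

\subsection{Deciding linear time}

We use two published results.

First, a set of constant-free stratified rules is in \emph{GN-Datalog} if, for the conclusion and for each negated hypothesis of each rule, some positive hypothesis from a lower stratum contains all its variables. Whether such rules derive a fact of a given predicate on some finite database is decidable in 2EXPTIME~\cite[Theorems 2.1 and 4.6 and Section 6]{BCO}.

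Second, \emph{guarded formulas} are built from relational atoms and equalities by $\neg$, $\wedge$, and $\exists\bar y\,(\alpha\wedge\chi)$, where the atom $\alpha$ contains all free variables of $\chi$. Whether a guarded sentence has a finite model is 2EXPTIME-complete~\cite{Gr}.

\begin{theorem}[Linear time is decidable]\label{decide}
Given a program together with its transformed rules, deciding whether $T_N(n)=O(n)$ is 2EXPTIME-complete.
\end{theorem}
\begin{proof}
(Upper bound) Fix $D$. Let $G_0$ contain an instance of a rule of $P$ if, for some demand pattern, all instances of pieces that it induces through (A) are covered. Put $M_0=M_{G_0}$.

Let $J$ be $M$ or $M_0$, and suppose $X(J)$ has no crossing firing. By Lemma~\ref{cover}, every instance used in $X(J)$ is in $G_0$. By Lemma~\ref{agree}, $X(M)$ and $X(M_0)$ then have the same firings. Hence $X(M)$ has a crossing firing iff $X(M_0)$ has one.

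Let $Y\subseteq X(M_0)$ be the facts derivable by covered firings alone. If no firing with positive hypotheses in $Y$ is crossing, then all such firings are covered, and $Y=X(M_0)$. So there is a crossing firing on $D$ iff there is one with both hypotheses in $Y$. The following rules test this, using a new extensional predicate \co{on} without arguments.

\begin{mdframed}
\begin{enumerate}
\item \emph{Covered tuples.} For each extensional predicate $e$, including \co{on}, and each $j$ up to the largest arity or number of variables of a piece, generate
\begin{align*}
g_{e,0}(\bar y)&\IF e(\bar y),\\
g_{e,j+1}(\bar y,\bar x,t)&\IF g_{e,j}(\bar y,\bar x)\qquad\text{for each $t$ in $\bar y$ or in $K$},\\
\co{cov}_j(\bar x)&\IF g_{e,j}(\bar y,\bar x).
\end{align*}
\item \emph{The model $M_0$.} Copy the pieces of the rules (A), with fresh names for all predicates that are not extensional. Add to each a \co{cov} hypothesis on all its variables. In this copy, define each demand predicate to be \co{cov}, and define $\co{n.r}(\bar x)\IF\co{cov}(\bar x),\co{not r}(\bar x)$.
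\item \emph{The set $Y$.} Make a second fresh copy, now of all pieces, again with \co{cov} hypotheses. Derive the seed from \co{on}. Let each \co{not r} refer to the \co{r} of Step 2.
\item \emph{Crossing.} Define $\co{eq}(x,x)\IF\co{cov}_1(x)$. For each piece with positive hypotheses $h_1,h_2$, named as in Step 3, and common variables $\bar y$, take new predicates $\co{side}_1,\co{side}_2$. For $i=1,2$ and each variable $x$ of $h_i$, derive $\co{side}_i(\bar y)$ from $h_i$ and the hypotheses $\co{not eq}(x,t)$ for all $t$ in $\bar y$ or in $K$. Add $\co{alarm}\IF\co{on},\co{side}_1(\bar y),\co{side}_2(\bar y)$.
\end{enumerate}
\end{mdframed}

Step 2 is stratified because $P$ is and its demand predicates depend only on \co{cov}. It computes $M_0$, since covered instances of the pieces combine into exactly the instances in $G_0$. Step 3 negates only predicates computed before it. Thus \co{alarm} is derived on $D\cup\{\co{on}\}$ iff there is a crossing firing on $D$. The rules have size polynomial in the transformed rules and satisfy the condition for GN-Datalog, apart from constants.

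To remove constants, add a tuple $\bar z$ of $|K|$ new variables to every atom, and replace each constant by its variable. In the rules for \co{alarm}, use \co{not eq} to require that these variables differ. The facts carrying any one tuple of distinct values for $\bar z$ form an independent copy of the original problem. The bound now follows from~\cite{BCO} and Theorem~\ref{gap}.

(Lower bound) Let $\varphi$ be a guarded sentence. Take a new extensional predicate \co{dom}, and read equality as \co{eq}, defined by $\co{eq}(x,x)\IF\co{dom}(x)$. For each subformula $\psi$, let $p_\psi$ be an atom with a new predicate on the free variables of $\psi$. Generate the rules
\[
p_\alpha\IF\alpha,V\qquad
p_{\chi\wedge\xi}\IF V,p_\chi,p_\xi\qquad
p_{\neg\chi}\IF V,\co{not }p_\chi\qquad
p_{\exists\bar y(\alpha\wedge\chi)}\IF\alpha,V,p_\chi,
\]
where $V$ lists $\co{dom}(x)$ for all variables $x$ of the rule. These rules evaluate $\varphi$ in the structure induced on \co{dom}. With a new extensional predicate \co{w}, add
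\[
\co{goal}\IF p_\varphi,\co{dom}(x),\co{dom}(y),\co{w}(x,y)
\]
and the query \co{goal?}.

Each $p_\psi$ is demanded only with all arguments bound. So the query is non-floundering and the transformed rules have polynomial size. Except in rule (A) for \co{goal}, each hypothesis of a transformed rule either has no new variable or contains all variables of the earlier hypotheses. In the pieces of these rules that join two hypotheses, one of the two has only common variables, so no firing is crossing.

The rule for \co{goal} has a crossing firing, at $\co{dom}(y)$, iff $p_\varphi$ holds and \co{dom} is nonempty. Hence the time is linear iff $\varphi$ has no finite model.
\end{proof}

\section{Running times from quadratic time upward}

\subsection{Rules with a prescribed running time}

The following rules check that the edges reachable from the constant \co{0} form a path.
\begin{code}
eq(x,x) \IF e(x,y).                           (P1)
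eq(y,y) \IF e(x,y).                           (P2)
out(x) \IF e(x,y).                            (P3)
fork(x) \IF e(x,y), e(x,z), not eq(y,z).      (P4)
ok(x) \IF e(x,y), not fork(x), not out(y).    (P5)
ok(x) \IF e(x,y), not fork(x), ok(y).         (P6)
\end{code}
The fact \co{ok(0)} holds iff there is a walk $0=a_0,a_1,\dots,a_j$ with $j\ge1$ in which $a_j$ has no outgoing edge and every other $a_i$ has exactly one. Such a walk is unique and repeats no node. We call it \emph{the path}.

\begin{lemma}\label{path}
Let a program with $K=\{0\}$ define the predicates above by (P1)--(P6). Suppose its other rules demand \co{ok} only at \co{0}, do not mention \co{fork}, and produce $Q$ demands for \co{eq}, \co{out}, and their negations. On a database with at most $n$ facts, or with at most $n$ constants outside $K$, the transformed rules for (P1)--(P6) have $O(n^2+Q)$ true prefix instances. If \co{ok(0)} is demanded, the database $\{\co{e}(0,i):1\le i\le n\}$ causes at least $n^2$ firings.
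\end{lemma}
\begin{proof}
There are $O(n)$ nodes and $O(n^2)$ edges. Demand for \co{ok} passes along an edge only from a node with exactly one outgoing edge. So at most one node at which \co{fork} is demanded has several outgoing edges, and (P4) contributes $O(n^2)$ prefix instances and demands. In each other rule, the first hypothesis is an edge containing all variables. This gives the upper bound. On the stated database, (P4) demands $\co{n.eq}(i,i')$ for all $n^2$ pairs.
\end{proof}

The path will hold the counters of a machine. A \emph{counter machine with bound $j$} is a deterministic finite control with counters ranging over $0,\dots,j$, initially $0$. An instruction resets a counter, or increments one and branches instead if it already equals $j$, or branches on equality of two counters, or halts.

Call $f:\mathbb N\to\mathbb N$ \emph{easy} if a Turing machine computes $f(n)$ from $n$, both in binary, in $O(n)$ time and $O(\log n)$ space, including the output. Examples are $\lfloor n^{5/2}\rfloor$ and $n^2\lfloor\log_2(n+1)\rfloor$. The next lemma uses the standard storage of tapes in counters~\cite{FMR}.

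\begin{lemma}\label{machine}
For every easy $f$, some counter machine, with any sufficiently large bound $j$, halts after at least $f(j)$ and at most $O(j^2+f(j))$ steps.
\end{lemma}
\begin{proof}
By advancing auxiliary counters together, a machine can copy, compare, add, subtract, and divide with remainder in $O(j)$ steps, detecting overflow. It obtains $j$ by counting, and $b=2^{\lfloor\log_2j\rfloor}$ by doubling.

Store the $O(\log j)$ bits of tape as a fixed number of values below $b$. Store a head position as a block number in the control and a power of two in a counter. A Turing machine step then takes $O(1)$ arithmetic operations. Writing $j$ on the tape, computing $f(j)$, and collecting its fixed number of base-$b$ digits take $O(j^2)$ steps in total. Finally, count from $0$ to $f(j)$ in base $b$, at $\Theta(1)$ steps per unit.
\end{proof}

\begin{theorem}[Prescribed running times]\label{rates}
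Let $f$ be easy and let $F(n)=\max_{j\le n}f(j)$. There is a program with one extensional predicate, which is binary, such that
\[
T_N(n)=\Theta(n^2+F(n)),\qquad T_k(n)=\Theta(n^2+F(n)),\qquad B_k(n)=\Theta(n^3+F(n)).
\]
\end{theorem}
\begin{proof}
Take the machine of Lemma~\ref{machine}, keeping only the states reachable in its control graph. Give each state $\sigma$ a predicate $c_\sigma$ with one argument per counter. Add the rules below to (P1)--(P6). Here $\tau,\tau'$ are the successors of $\sigma$, and $\bar x[i:=t]$ is $\bar x$ with $t$ in position $i$.
\[
\begin{array}{lll}
\text{start:}&c_{\sigma_0}(0,\dots,0)\IF\co{ok}(0)\\
\text{reset:}&c_\tau(\bar x[i:=0])\IF c_\sigma(\bar x)\\
\text{increment:}&c_\tau(\bar x[i:=y])\IF c_\sigma(\bar x),\co{e}(x_i,y)
 &c_{\tau'}(\bar x)\IF c_\sigma(\bar x),\co{not out}(x_i)\\
\text{compare:}&c_\tau(\bar x)\IF c_\sigma(\bar x),\co{eq}(x_i,x_{i'})
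 &c_{\tau'}(\bar x)\IF c_\sigma(\bar x),\co{not eq}(x_i,x_{i'})\\
\text{every state:}&\co{goal}\IF c_\sigma(\bar x)
\end{array}
\]
The query is \co{goal?}.

Each $c_\sigma$ is demanded with all arguments free and with no other pattern, so the method infers exactly its true facts. There are none unless \co{ok(0)} holds. If it holds and the path has length $j$, they are the configurations of the machine with bound $j$, where $a_i$ represents $i$. Each configuration causes $O(1)$ prefix instances and demands. Under either measure of the input we have $j\le n$, so Lemma~\ref{path} and the prefix bound give time $O(n^2+F(n))$.

Lemma~\ref{path} also gives $\Omega(n^2)$. A database consisting of a path of large length $j\le n$ causes at least $f(j)$ firings, because a halting deterministic run repeats no configuration. This proves the first two bounds.

Without demand, the left-to-right pieces are safe. Rule (P4) now fires for every pair of edges with a common source. There are $O(n^3)$ such pairs on $n$ constants, and a complete graph attains this order. The remaining rules cost $O(1)$ per edge and per configuration, and all configurations are still inferred.
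\end{proof}

\subsection{Quadratic time cannot be recognized}

A program with at most $v$ variables per rule has $O(n^v)$ firings on $O(n)$ constants. In general, no analysis can improve on this count.

\begin{theorem}[Undecidability]\label{undec}
Fix $v\ge3$. Consider programs with at most $v$ variables per rule and extensional predicates of arity at most $2$. No algorithm distinguishes those for which $T_N$ and $T_k$ are both $\Theta(n^2)$ from those for which both are $\Theta(n^v)$.
\end{theorem}
\begin{proof}
Post's correspondence problem gives pairs $(u_i,w_i)$ of nonempty binary words. It asks whether some nonempty sequence of indices gives equal concatenations of the $u_i$ and of the $w_i$. It is undecidable~\cite{Post}.

Use (P1)--(P6) and a unary extensional predicate \co{one}. The path spells the word whose $i$th letter is $1$ iff $\co{one}(a_{i-1})$ holds. A binary predicate $t$ holds two positions on the path, and the rule
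\[
t'(z,y)\IF t(x,y),\co{e}(x,z),\co{one}(x)
\]
advances the first position over a letter $1$. Using $\co{not one}(x)$ advances it over a $0$, and symmetric rules advance the second position.

For each pair, generate two chains of such rules with fresh intermediate predicates, one from \co{start} to \co{loop} and one from \co{loop} to \co{loop}. Each reads $u_i$ at the first position and then $w_i$ at the second. With a unary extensional predicate \co{dom}, add
\begin{align*}
\co{start}(0,0)&\IF\co{ok}(0),\\
\co{hit}&\IF\co{loop}(x,y),\co{eq}(x,y),\\
\co{big}(x_1,\dots,x_v)&\IF\co{hit},\co{dom}(x_1),\dots,\co{dom}(x_v),
\end{align*}
and the query $\co{big}(x_1,\dots,x_v)?$.

The fact \co{hit} holds iff the path exists and some solution spells a prefix of its word. The predicates in the chains are demanded with both arguments free. They have $O(n^2)$ facts, each causing $O(1)$ prefix instances and demands. If there is no solution, the last rule never gets past \co{hit}, and Lemma~\ref{path} gives time $\Theta(n^2)$.

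If there is a solution, a fixed path spelling it, together with $n$ facts of \co{dom}, yields $n^v$ facts of \co{big}. The time is then $\Theta(n^v)$.
\end{proof}

\begin{corollary}[Limit of automatic analysis]\label{analysis}
Suppose an algorithm returns, for every program, a rational $\beta$ with $T_N(n)=O(n^\beta)$. For every $v\ge3$, it returns $\beta\ge v$ on some program with at most $v$ variables per rule and $T_N(n)=\Theta(n^2)$. The same holds for $T_k$.
\end{corollary}
\begin{proof}
Otherwise the test $\beta<v$ would distinguish the two cases of Theorem~\ref{undec}.
\end{proof}

\subsection{The possible exponents}

The check (P1)--(P6) is quadratic in the number of constants because demand stops at the first fork. Without demand it is cubic. We show next that, without demand, no stratified rules have a worst-case time between these two. The proof adapts the treatment of elements with a unique type in two-variable logic~\cite{GKV}.

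\begin{theorem}[A second gap without demand]\label{second}
For any safe stratified rules and $d\in\{1,2\}$, either $B_k(n)=O(n^d)$ or $B_k(n)=\Omega(n^{d+1})$.
\end{theorem}
\begin{proof}
We may assume that extensional predicates have arity at most $d$, since otherwise reading the input takes $\Omega(n^{d+1})$. In this proof, models and firings refer to the decomposed rules without demand.

For a database $D$, define $C_0=K$ and sets $C_1,C_2,\dots$ as follows. The \emph{$i$-profile} of a constant $a\notin C_i$ is the set of facts of $M(D)$ in strata at most $i$ with constants in $C_i\cup\{a\}$, with $a$ replaced by a placeholder. Obtain $C_{i+1}$ from $C_i$ by adding each constant whose $i$-profile no other constant has. By induction, the size of each $C_i$ is bounded independently of $D$.

Call stratum $h\ge1$ \emph{narrow} if, on every $D$, each of its firings has at most $d$ constants outside $C_h(D)$. If all strata are narrow, then $B_k(n)=O(n^d)$.

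Otherwise, let $i+1$ be the first stratum that is not narrow. Take $D$ and a firing of this stratum that contains a set $Z$ of $d+1$ constants outside $C_{i+1}(D)$. Put $C=C_i(D)$. Each $x\in Z$ has a \emph{partner} $x'\ne x$ outside $C$ with the same $i$-profile. Replace each $x\in Z$ by copies $x^1,\dots,x^n$, keep the other constants, and let $\pi$ erase superscripts. Consider the following injective maps, called \emph{charts}.
\begin{itemize}
\item A \emph{full chart} is $\pi$ restricted to the kept constants and one copy of each $x\in Z$.
\item A \emph{pair chart}, for $x\in Z$ and $j<l$, fixes $C$ and sends $x^j$ to $x$ and $x^l$ to $x'$.
\end{itemize}
An atom of stratum at most $i$ is \emph{expected} if some chart sends it into $M(D)$. All charts defined on an atom give the same verdict. Indeed, if two of them differ on it, then it has exactly one constant outside $C$, which they send to some $x$ and its partner, and these have the same profile. Let $E_n$ be the database of expected extensional atoms.

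We claim, for $h=0,\dots,i$, that $C_h(E_n)=C_h(D)$ and that the facts of $M(E_n)$ in stratum $h$ are the expected ones. This holds for $h=0$. Assume it below $h$. The full charts show that each constant $y$ outside $C_{h-1}$ has the same $(h-1)$-profile as $\pi(y)$. The constants in $Z$ already had non-unique profiles, so $C_h(E_n)=C_h(D)$.

By narrowness, every firing of stratum $h$ on $E_n$ has at most two constants outside $C$, so it lies in the domain of a chart. By induction on derivations, the chart sends it to a firing on $D$. Hence every derived fact is expected.

Conversely, the inverse of a full chart carries derivations on $D$ to derivations on $E_n$, because lower strata agree. This derives all expected atoms in full charts. Any other expected atom contains both copies $x^j,x^l$ of a pair chart. Use induction on the derivation of its image. The firing that derives the image contains $x$ and $x'$, so by narrowness its other constants are in $C$. Pull it back through the chart. Its hypotheses in lower strata hold by the claim. Each of its hypotheses in stratum $h$ is expected, and either lies in a full chart or has an image derived earlier. So the atom is derived, which proves the claim.

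The inverse of each full chart now also carries derivations of stratum $i+1$ from $D$ to $E_n$. The $n^{d+1}$ full charts give distinct copies of the chosen firing, on $O(n)$ constants.
\end{proof}

Recall that $L$ consists of the reals $\limsup_i r_i$ for computable sequences $(r_i)$ of rationals. It contains every computable real and some that are not computable.

\begin{theorem}[All exponents]\label{spectrum}\leavevmode
\begin{enumerate}
\item Over all programs, the exponents of $T_N$ form the set $\{1\}\cup(L\cap[2,\infty))$, and so do those of $T_k$.
\item Over all programs, the exponents of $B_k$ form the set $\{1,2\}\cup(L\cap[3,\infty))$.
\item Over programs without negation, the exponents of $T_k$ are the positive integers.
\end{enumerate}
\end{theorem}
\begin{proof}
Each of these functions is $\Omega(n)$ and polynomially bounded. Each is computable, since for each $n$ there are finitely many databases up to renaming. Its exponent is therefore in $L\cap[1,\infty)$. Theorems~\ref{gap} and~\ref{second} exclude the missing intervals. A rule that copies an extensional predicate of arity $a$ has $T_N=\Theta(n)$, and both $T_k$ and $B_k$ are $\Theta(n^a)$.

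Let $\alpha=\limsup_i r_i\ge2$ be in $L$. We may clip the $r_i$ to $[0,b]$ for an integer $b>\alpha$. For large $n$, run a Turing machine that lists the sequence for $\lfloor\log_2\log_2n\rfloor$ steps, let $r$ be the last term it has completed, and put
\[
f(n)=2^{\lfloor r\lfloor\log_2n\rfloor\rfloor}.
\]
Put $f(n)=1$ for the remaining $n$. This function is easy. Every sufficiently late term is used for at least one and at most finitely many $n$, so $f$ has exponent $\alpha$. So does $F(n)=\max_{j\le n}f(j)$. Theorem~\ref{rates} completes parts 1 and 2.

Without negation, let $d$ be the largest number of distinct constants outside $K$ in a given fact or a firing, over all databases. Then $T_k(n)=O(n^d)$. In a database attaining $d$, replace each constant outside $K$ by $n$ copies and each fact by all its copies. The pieces contain no negation, so every choice of one copy per constant preserves derivations. This gives $T_k(n)=\Omega(n^d)$.
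\end{proof}

\section{Applications}

\paragraph{The running example with negation.}
For the query \co{p2(1,2)?}, the worst-case bound stated in~\cite{TL19} is cubic in the number of constants. Every demand fact, however, has the constant $2\in K$ as its second argument. In a piece with two positive hypotheses, either one hypothesis has only common variables, or an atom on \co{x} and \co{z} with $\co{z}=2$ is joined with an edge leaving \co{x}. No firing is crossing. By Theorem~\ref{gap}, the tight bounds are $T_N(n)=\Theta(n)$ and $T_k(n)=\Theta(n^2)$.

\paragraph{A lower bound for every formulation.}
Suppose a program with a ground query has $T_N(n)=o(n^2)$. By Theorem~\ref{gap} and Lemma~\ref{cover}, all its firings are covered, so none on $D_2$ is mixed. Lemma~\ref{copy} with $S=K$ shows that it gives the same answer on a graph with nodes outside $K$ and on two disjoint copies of that graph. Hence every program that decides whether a graph is connected takes time $\Omega(n^2)$ under the method, although graph search takes linear time.

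\section{Related work and conclusion}

Cost analysis by counting firings was developed by McAllester~\cite{McA} and by Liu and Stoller~\cite{LS}. Tekle and Liu treat demand~\cite{TL10} and demand with stratified negation~\cite{TL19}. Our results take the latter method and its cost model as given.

Leinders and Van den Bussche~\cite{LV} prove that the intermediate results of a relational algebra expression are either all linear or include one of at least quadratic size, and relate the linear case to semijoins and guarded logic. This is the closest earlier work, and the copying of constants in Theorem~\ref{gap} comes from it. Their expressions have neither recursion nor demand.

Leinders, Tyszkiewicz, and Van den Bussche~\cite{LTV} show that satisfiability of semijoin expressions is decidable, and becomes undecidable with inequalities because these can test functionality. Rule (P4) is such a test. Here demand keeps it quadratic even in the number of constants.

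Gottlob, Gr\"adel, and Veith~\cite{GGV} give guarded languages with stratified negation that can be evaluated in linear time. Their conditions are syntactic and sufficient, whereas Theorem~\ref{decide} decides the running time itself. Its proof rests on the decision procedure of B\'ar\'any, ten Cate, and Otto~\cite{BCO}. Lemma~\ref{agree} makes that procedure applicable to transformed rules that are neither guarded nor stratified.

Fattebert et al.~\cite{Fat} compute size bounds for Datalog without negation from integral and fractional edge cover widths. Theorems~\ref{undec} and~\ref{spectrum} show that, with stratified negation, no computable rational width can give the exponent of the method's running time.

In sum, the guarantees of~\cite{TL19} can be made complete for every program that runs in subquadratic time in the number of facts, and no algorithm makes them complete for quadratic programs. One question left open is the complexity of deciding linear time from the untransformed program alone. Since there may be exponentially many demand patterns, Theorem~\ref{decide} shows only that it is 2EXPTIME-hard and in 3EXPTIME. Another is which gaps remain when built-in order or aggregates are allowed.

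\end{document}
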